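# HOW SPARSE CAN THE GRAPH BE? SHARP THRESHOLDS FOR GRAPH-CONDITIONED EDGE CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CalibCF places the cutoff of a spectral recommender at an estimate of the largest noise singular value. Its consistency theorem requires mean degree $d\gg\log n$, comparable expected degrees, a fixed signal rank and a linear number of computed singular values. It also assumes that the noise has no outliers. We remove that assumption, allow unbounded degree ratios and any rank, and show that at fixed rank any diverging number of singular values suffices when the extreme degrees are not isolated. We then determine what happens below $\log n$, where degrees no longer concentrate uniformly. For $\sqrt{\log n}\ll d\ll\log n$ we find the exact asymptotics of both the estimate and its target, which gives a necessary and sufficient condition for consistency. The condition holds for equal expected degrees and for a power-law example, and fails for some two-class graphs. For $1\ll d\ll\sqrt{\log n}$ the estimate is too large by a constant factor, for every degree sequence in the model and every regularization constant. Finally, we give an estimator that needs no singular value decomposition and is consistent across all these regimes.

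## 1 INTRODUCTION

A spectral recommender keeps the leading singular directions of a degree-normalized interaction matrix. CalibCF (Anonymous, 2027) decides how many by estimating the norm $\sigma_1(N)$ of the noise in that matrix. It builds a separable variance profile from the graph and fits the resulting spectral law to the computed singular values. Proposition 2 of that paper shows that the fitted edge $\hat b$ satisfies $\hat b/\sigma_1(N)\to1$, under a spectral hypothesis called (A3) and for $d\gg\log n$.

The degree condition makes every observed degree close to its mean, so that the normalization can be treated as deterministic. Regularized normalization, however, was designed for graphs where this fails. *Does the calibration still find the noise edge on such graphs?*

Two difficulties arise. The entries of $N$ depend on one another through the degrees, and a single unusual neighborhood can determine $\sigma_1(N)$. The same neighborhood also enters the fitted profile, so it can move $\hat b$ by a different amount.

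**The decisive event is a vertex with many unusual neighbors.** One unusual degree has probability $e^{-\Theta(d)}$, and normalization limits its effect. A vertex with order $d$ unusual neighbors has probability $e^{-\Theta(d^2)}$, so such vertices appear at $d\asymp\sqrt{\log n}$.

We make three contributions:

- **Consistency under weaker hypotheses.** We prove consistency without (A3), with heavy-tailed degrees, arbitrary rank and sublinear heads. Under an explicit condition on the degrees it holds for all $d\gg\sqrt{\log n}$.
- **Sharp thresholds.** We compute the asymptotics of $\hat b$ and $\sigma_1(N)$ on both sides of $\sqrt{\log n}$, and show that the calibration is inconsistent below it.
- **An estimator that crosses the threshold.** Omitting the separable approximation gives a consistent estimate throughout the model.

## 2 RELATED WORK

**Noise-edge estimation.** Deterministic parallel analysis (Dobriban & Owen, 2019) computes an edge from estimated variances, and bulk eigenvalue matching (Ke et al., 2020) fits quantiles of a noise law. Biwhitening and its blind extension rescale the data toward the Marchenko–Pastur law (Landa et al., 2022; 2026). The estimator studied here is due to Anonymous (2027), and our treatment of proportional heads follows their quantile comparison.

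**Sparse random matrices.** Centered adjacency matrices develop outliers at $d\asymp\log n$ (Benaych-Georges et al., 2019; 2020; Alt et al., 2021). Dumitriu & Zhu (2022) identify the bipartite edge for $d\gg\log n$ and asymptotically equal expected degrees. For general profiles, comparison with a free model identifies the edge when $d\gg\log^4n$ (Brailovskaya & van Handel, 2024; Bandeira et al., 2024). For the graph matrices in question, these results use independence of the entries.

**Regularized normalization.** Qin & Rohe (2013) analyze the operator used here at logarithmic degrees. For a closely related regularization, Le et al. (2017) prove an $O(d^{-1/2})$ bound at every sparsity, without the sharp constant. Dall'Amico et al. (2019) relate the operator to the Bethe–Hessian, which suggests the scale $\tau^{-1/2}$ found below. Dogon & Maor (2026) show that rare low-degree regions control the normalized spectral edge in bounded-degree configuration models.

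**Tools we borrow.** The min–max formula for the edge is a case of Lehner's (1999) formula; see Garza-Vargas & Kulkarni (2019) for covering trees and Erdős & Mühlbacher (2018) for the tree expansion. Lemma 3 adapts the non-backtracking argument of Benaych-Georges et al. (2020). We also use fractional edge orientations (cf. Hakimi, 1965) and IMS localization (Simon, 1983). Appendix A compares the closest results.

## 3 EDGES OF A SPARSE INTERACTION GRAPH

**Problem setting.** The vertex set $V$ has two *sides*, $m$ users and $n$ items, and $p=\min(m,n)$. Each vertex has a nominal degree $\bar d_v$. These sum to $\mathcal E$ on each side, and $d=\mathcal E/m$. The interactions $R_{ui}$ are independent Bernoulli variables with means
$$P_{ui}=\frac{\bar d_u\bar d_i}{\mathcal E}(1+f_{ui}),\qquad r=\operatorname{rank}f .$$
Let $D_v$ be the observed degree and $|R|$ the number of interactions. Fix $c_\tau>0$, and let $\tau_v$ be $c_\tau$ times the average observed degree on the side of $v$. With $\hat\omega_v=D_v+\tau_v$, the operator and its noise are
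$$L_{ui}=\frac{R_{ui}}{\sqrt{\hat\omega_u\hat\omega_i}},\qquad N_{ui}=\frac{R_{ui}-P_{ui}}{\sqrt{\hat\omega_u\hat\omega_i}} .$$
Define $\tau_v^*$ in the same way from the nominal degrees, and put
$$\tau_{\min}=\min_v\tau^*_v,\qquad \omega_v=\bar d_v+\tau^*_v,\qquad x_v=\bar d_v/\omega_v,\qquad S_{ui}=x_ux_i/\mathcal E .$$
We use three assumptions.

- **(M1)** $m\asymp n$, $d\to\infty$, $\min_v\bar d_v\ge cd$ for a constant $c>0$, $\max|f_{ui}|\to0$ and $\max P_{ui}\to0$.
- **(M2)** Either $\max_v\bar d_v=O(d)$ or $d\gg\log\log n$.
- **(M3)** For each $\varepsilon>0$ and each side, the fraction of the $x_v$ within $\varepsilon$ of their maximum is bounded away from zero. The same holds for their minimum.

The model of Anonymous (2027) satisfies (M1) and (M2). Assumption (M3) holds, for example, when the degrees are proportional to the quantiles of a fixed law with finite mean. The rank $r$ is unrestricted.

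### 3.1 From a variance profile to an edge

A *profile* is a nonnegative $m\times n$ matrix $T$, viewed as a symmetric matrix on $V$. Products and reciprocals of vectors are entrywise. Define
$$c_0^T=\mathbf 1,\qquad c^T_{k+1}=\sum_{a+b=k}c_a^T\,(Tc_b^T).\tag{1}$$
Thus $c_k^T(v)$ is the sum, over rooted plane trees with $k$ edges and their labelings by $V$ with root label $v$, of the product of $T$ along the edges.

The equation $1/\gamma+T\gamma=\lambda$ has a solution $\gamma^T_v(\lambda)=\int(\lambda-y)^{-1}\mu_v(dy)$, where the $\mu_v$ are symmetric, compactly supported probability measures (Ajanki et al., 2019). Let $e(T)$ be the largest point of their supports. Expanding at infinity shows that $c_k^T(v)$ is the $2k$-th moment of $\mu_v$, and
$$\frac1\lambda\le\gamma^T(\lambda)=\sum_{k\ge0}c_k^T\lambda^{-2k-1}\le\frac1{\lambda-e(T)},\qquad\lambda>e(T).\tag{2}$$
The *Gram law* $\nu_T$ is the law of $y^2$ under the average of the $\mu_v$ over the smaller side (Alt et al., 2017). We write $b_n=e(S)$ for the population edge and $\gamma=\gamma^S$.

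### 3.2 The calibrated edge

CalibCF takes the row and column sums $\hat\rho_v$ of the matrix $L_{ui}^2(1-\hat P_{ui})$, where $\hat P_{ui}=\min\{D_uD_i/|R|,0.99\}$. Its template is $\hat S_{ui}=\hat\rho_u\hat\rho_i/\sum_{u'}\hat\rho_{u'}$. Let $b_0=e(\hat S)$, and let $F_0$ be the distribution function of $\nu_{\hat S}$, evaluated exactly.

Given the leading $K$ singular values of $L$ and an exclusion count $\hat r$, the fit is
$$\hat b^2=b_0^2\,\frac{\sum_jq_j\,\sigma_{j+1}(L)^2}{\sum_jq_j^2},\qquad q_j=F_0^{-1}\Big(1-\frac{j-\hat r+1/2}{p}\Big),\tag{3}$$
with $\hat r+5\le j<K-\operatorname{round}(0.15K)$. The count $\hat r$ is the number of singular values exceeding $1.02$ times the previous estimate, and the first estimate is $b_0$.

We call the head *admissible* if $K/\min(r+1,d)\to\infty$, and *proportional* if $\liminf K/p>0$. Proportional heads are admissible, since $d=o(n)$.

### 3.3 Three deterministic edges and an unpooled estimator

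For a decreasing function $\Phi$ on $(b_n,\infty)$, put $\Theta[\Phi]=\inf\{\lambda>b_n:\Phi(\lambda)\le\lambda\}$. Let $\bar\gamma_v$ be the $x$-weighted mean of $\gamma$ over the side of $v$. Define
$$s_n=\Theta\Big[\max_v\frac{\gamma_v}{\omega_v}\Big],\qquad t_n=\Theta\Big[\max_v\frac{\bar\gamma_v}{\omega_v}\Big],\qquad t_n^0=\Theta\Big[\max_v\frac{\bar\gamma_v}{\tau^*_v}\Big].$$
These depend only on the nominal degrees and $c_\tau$, and $b_n\le s_n\le t_n\le t_n^0$ (Appendix B.5).

Our alternative estimator runs (1) on the sparse profile $Q_{ui}=L_{ui}^2$, without pooling it into margins:
$$\check b_k=\max_v c_k^Q(v)^{1/2k}.$$
It costs $O(k|R|+k^2(m+n))$ operations.

## 4 UNDERSTANDING CALIBRATION ON SPARSE GRAPHS

Write $Y\sim Y'$ if $Y/Y'\to1$ in probability. Statements about $\hat b$ hold uniformly over all iterates of (3). Proofs are in Appendix B.

**The calibration has three sparsity regimes.**

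**Theorem 1 (Consistency and its limits).** *Assume (M1)–(M3).*

*(a) If $d\gg\log n$, then $\hat b\sim\sigma_1(N)\sim b_n$ for every admissible head. For proportional heads, (M3) is not needed.*

*(b) Let $d\gg\sqrt{\log n}$. If $t_n\sim b_n$, then $\hat b\sim\sigma_1(N)\sim b_n$ for every admissible head. If the nominal degrees are constant on each side, then $\hat b\sim\sigma_1(N)$ for proportional heads, whatever the value of $t_n$.*

*(c) If $\sqrt{\log n}\ll d\ll\log n$ and the head is proportional, then*
$$\sigma_1(N)\sim s_n,\qquad\hat b\sim t_n .$$
*In particular, the calibration is consistent if and only if $t_n\sim s_n$.*

*(d) If $d\ll\sqrt{\log n}$ and the head is proportional, then*
$$\sigma_1(N)\sim\tau_{\min}^{-1/2},\qquad\hat b\sim t_n^0,\qquad\liminf t_n^0\sqrt{\tau_{\min}}>1 .$$
*In particular, the calibration is inconsistent.*

*In each case, with probability tending to one, no visited exclusion count exceeds $r+1$.*

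Part (a) contains Proposition 2 of Anonymous (2027) with (A3) deleted. In (c), the extremal configuration is a hub whose neighbors all have extreme nominal degree. The noise responds to those particular neighbors, through $\gamma_v$. The template retains only the hub's row sum and spreads it over the whole opposite side, which replaces $\gamma_v$ by $\bar\gamma_v$. In (d), the extremal configuration is a star whose leaves have degree one.

**Pooling causes the failure.** The graph determines the noise edge even where the template does not.

**Theorem 2 (Unpooled edge).** *Under (M1)–(M3), $\sigma_1(N)\sim e(Q)$. Consequently $\check b_k\sim\sigma_1(N)$ for every $k=k_n\to\infty$.*

This includes the critical scales $d\asymp\sqrt{\log n}$ and $d\asymp\log n$. For comparable degrees, $d$ may diverge arbitrarily slowly. The proof treats typical vertices by a non-backtracking inequality with deterministic weights. Near the other vertices the graph is almost a forest, so a similar inequality holds with weights chosen after seeing the graph. Localization joins the two bounds.

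## 5 EXAMPLES

Take $m=n$, the same nominal degrees on both sides, and CalibCF's default $c_\tau=1/4$. The following are analytic consequences of the theorems, verified in Appendix B.7.

**Finding 1: Equal degrees show the transition at $\sqrt{\log n}$.** For $d\gg\sqrt{\log n}$, both $\sqrt d\,\sigma_1(N)$ and $\sqrt d\,\hat b$ tend to $8/5$. For $1\ll d\ll\sqrt{\log n}$ and proportional heads, they tend to $2$ and $10/\sqrt{21}\approx2.18$ respectively.

**Finding 2: Heavy tails are compatible with consistency below $\log n$.** Let $\bar x$ be the mean of the $x_v$. If $2\bar x^2\min_v\omega_v\ge d$, then $t_n=b_n$. This holds for the power law $\bar d_v\propto(n/v)^{2/5}$, $1\le v\le n$. There, at fixed rank, the calibration is consistent for every $K\to\infty$ whenever $\sqrt{\log n}\ll d\ll n^{1/5}$.

**Finding 3: Some degree sequences need logarithmic degrees.** Give half of each side degree $\eta d$ and the other half degree $(2-\eta)d$, for a sufficiently small constant $\eta$. With proportional heads, the calibration is inconsistent throughout $\sqrt{\log n}\ll d\ll\log n$.

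## 6 CONCLUSION

Graph-conditioned calibration needs no spectral hypothesis, and a short head can suffice. Depending on the degree sequence, it remains consistent down to $\log n$ or to $\sqrt{\log n}$, while the unpooled estimator crosses both scales. Our results are asymptotic and give no rates. We have not found deterministic limits for $\hat b/\sigma_1(N)$ at $d\asymp\sqrt{\log n}$, or at $d\asymp\log n$ outside Theorem 1(b), and we have not tested $\check b_k$ on recommendation benchmarks.

## A CLOSEST RESULTS

| Result | Object | Degree range | Conclusion |
|---|---|---|---|
| Anonymous (2027) | Calibrated edge | $d\gg\log n$ | Consistency assuming (A3) |
| Dumitriu & Zhu (2022) | Independent entries | $d\gg\log n$ | Exact edge for equal expected degrees |
| Brailovskaya & van Handel; Bandeira et al. (2024) | Independent entries | $d\gg\log^4n$ | Exact edge for general profiles |
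| Le et al. (2017) | Empirical normalization | All $d$ | Order of the norm |
| Theorem 1 | Calibrated edge | Both sides of $\sqrt{\log n}$ and $\log n$ | Exact asymptotics |
| Theorem 2 | Empirical normalization | $d\to\infty$, with (M2) | Consistent estimator of the norm |

## B PROOFS

**Conventions.** "Whp" means with probability tending to one. Random $o(1)$ terms tend to zero in probability, uniformly over vertices. Constants may depend on fixed parameters such as $k$ and $\varepsilon$.

Since $|R|/\mathcal E\to1$, replacing $\tau$ by $\tau^*$ multiplies all singular values and all entries of $Q$ and $\hat S$ by $1+o(1)$. This preserves every estimate on which the analysis of (3) rests, so we take $\tau=\tau^*$. By passing to subsequences, we may assume either $d\gg\log n$ (the *dense case*) or $d\le\log^2n$. In the dense case, (M3) is used only for sublinear heads.

Unless stated otherwise, profiles are multiplied by $d$, and singular values and edges by $\sqrt d$. Write $b=b_n$. Let $A$ be the adjacency matrix on $V$, and extend $P$ symmetrically. In these units,
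$$\mathcal L_{vw}=\frac{\sqrt d\,A_{vw}}{\sqrt{\hat\omega_v\hat\omega_w}},\quad \mathcal P_{vw}=\frac{\sqrt d\,P_{vw}}{\sqrt{\hat\omega_v\hat\omega_w}},\quad \mathcal N=\mathcal L-\mathcal P,\quad X_{vw}=\frac{\sqrt d\,(A-P)_{vw}}{\sqrt{\omega_v\omega_w}},$$
and $Q_{vw}=\mathcal L_{vw}^2$. We have $S_{ui}\asymp1/n$, $\mathbb EX_{vw}^2=(1+o(1))S_{vw}$ and $|X_{vw}|\le C/\sqrt d$. Also $Q_{vw}\le C/\hat\omega_v$, so $Q$ has bounded row sums. The norm of a symmetric bipartite matrix equals its largest eigenvalue.

### B.1 Moments and the bulk

**Lemma 1.** *For every profile $T$:*

*(i) $e(T)=\inf_{g>0}\max_v\,(1/g+Tg)_v$.*

*(ii) $\max_vc_k^T(v)^{1/2k}\le e(T)\le(1+\varepsilon)\max_vc_k^T(v)^{1/2k}$ for $k\ge k_0(\varepsilon)$, where $k_0$ does not depend on $T$.*

*Proof.* Let $G_j=\sum_{k\le j}c_k^T\lambda^{-2k-1}$, and suppose $1/g+Tg\le\lambda$. Then $G_0\le g$, and (1) gives $G_{j+1}\le(1+G_j\,TG_j)/\lambda$. By induction $G_j\le g$ for all $j$. The series therefore converges, and $e(T)\le\lambda$.

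Conversely, let $T\ne0$, $a=\max_vc^T_{2j+1}(v)^{1/(4j+2)}$ and $\lambda=(1+\varepsilon)a$. Lyapunov's inequality gives $c_k^T\le a^{2k}$ for $k\le2j+1$. With $\eta_j=\sum_{k>j}(1+\varepsilon)^{-2k}$,
$$1+G_j\,TG_j\le\sum_{k\le2j+1}c_k^T\lambda^{-2k}\le\lambda G_j+\eta_j .$$
Dividing by $G_j\ge1/\lambda$ shows that the infimum in (i) is at most $(1+\varepsilon)(1+\eta_j)a$. Both claims follow, because $\eta_j\to0$ and $c_k^T(v)^{1/2k}$ is nondecreasing in $k$ and at most $e(T)$. □

In particular, $e(T)^2$ lies between one and four times the largest row sum, so $b\asymp1$. By (1), for $k\ge1$ the sum of $c_k^T$ is the same over either side. Hence $e(T)^2$ is the right edge of $\nu_T$.

**Lemma 2.**

*(i) $\|X\|\ge b-o(1)$.*

*(ii) $\|\mathcal P\|_F^2=O_{\mathbb P}(d)$.*

*(iii) The empirical laws of the squared singular values of $N$ and of $L$ are at Lévy distance $o(1)$ from $\nu_S$.*

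*(iv) Under (M3), $\liminf\nu_S([(b-\varepsilon)^2,b^2])>0$ for each small $\varepsilon>0$.*

*Proof.* (i) Expand $\mathbb E(X^{2k})_{vv}$ over closed walks that use each of their edges at least twice. Walks with $e$ edges and $j\le e+1$ vertices contribute $O(n^{j-1-e}d^{e-k})$. Only doubly traversed trees survive, and they sum to $c_k^S(v)+o(1)$. The same count for two walks from $v$ leaves only pairs of edge-disjoint doubled trees, which sum to $c_k^S(v)^2+o(1)$. Thus $(X^{2k})_{vv}-c_k^S(v)\to0$ in $L^2$, uniformly in $v$. Apply Lemma 1(ii) at a vertex maximizing $c_k^S$.

(ii) Since $P_{vw}\le C\omega_v\omega_w/(nd)$,
$$\mathcal P_{vw}^2\le\frac{C}{n^2d}\,\frac{\omega_v^2}{\hat\omega_v}\,\frac{\omega_w^2}{\hat\omega_w}.\tag{4}$$
Chernoff's bound gives $\mathbb E[\omega_v/\hat\omega_v]\le2+\omega_ve^{-c\omega_v}\le C$. Hence $\sum_v\omega_v^2/\hat\omega_v=O_{\mathbb P}(nd)$.

(iii) The moments in (i) prove the claim for $X$. By Chebyshev's inequality, $\hat\omega_v/\omega_v=1+o(1)$ outside a set of $o(n)$ vertices, so the rank inequality transfers the claim to $N$. By (ii) and $d=o(n)$, it transfers to $L$.

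(iv) On each side, $c_k^S(v)$ is a polynomial in $x_v$ with bounded nonnegative coefficients. Fix a large $k$. By Lemma 1(ii) and (M3), at least $cn$ vertices satisfy $c_k^S(v)\ge(b-\varepsilon/2)^{2k}$. Also
$$c_k^S(v)\le(b-\varepsilon)^{2k}+b^{2k}\mu_v(|y|>b-\varepsilon),$$
so each of these vertices has mass bounded below near the edge. The sums of the $\mu_v$ over the two sides agree away from zero, which proves the claim. □

### B.2 A non-backtracking inequality

**Lemma 3.** *Let $H$ be symmetric on $V$, with zero diagonal and independent centered entries above it. Suppose $|H_{vw}|\le1/q$ with $q\to\infty$, and $W_{vw}:=\mathbb EH_{vw}^2\le C/n$. Suppose also that $Wy\le\theta y$ for a constant $\theta\in(0,1)$ and a vector with $C^{-1}\le y\le C$. Then whp*
$$H\preceq I+(1-1/q)^{-1}\operatorname{diag}\Big(\sum_wH_{vw}^2\Big).$$

*Proof.* Define $\mathsf B$ on ordered pairs by $(\mathsf Bz)_{uv}=\sum_{w\ne u}H_{vw}z_{vw}$. Let $\ell=\lceil3\log n/\log(1/\theta)\rceil$.

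*Step 1 (spectral radius).* Expanding the squares gives $\mathbb E\|\mathsf B^\ell\|_F^2\le|V|\sum|\mathbb E\prod H|$. The sum is over closed walks $v_0,\dots,v_{2\ell}$ that can backtrack only at times $0$ and $\ell$ and use each of their edges at least twice.

Let the graph of such a walk have $e$ edges and cycle rank $\kappa$. Mark $v_0$, $v_\ell$ and all vertices of degree at least three. Every leaf is marked. The $j$ marked vertices cut the graph into $s=j-1+\kappa$ segments. Counting degrees gives $2s\ge3j-4$, so $s\le3\kappa+1$.

The walk traverses whole segments, each at least twice, so it makes at most $2s+2\ell-2e$ segment traversals. Up to relabeling, it is determined by the endpoints and lengths of the segments and the sequence of oriented segments. The number of shapes is therefore at most $(2\ell)^{C(\kappa+1)}(6\kappa+2)^{2\ell-2e}$.

The hypotheses give $(W^l)_{vw}\le C\theta^l/n$ for $l\ge1$. Summing first over the interior labels of segments, and then over the marked labels, bounds the contribution of one shape by $q^{2e-2\ell}C^{s+1}\theta^en^{1-\kappa}$. Hence
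$$\mathbb E\|\mathsf B^\ell\|_F^2\le Cn^2\theta^\ell\sum_{e\le\ell}\sum_{\kappa\ge0}n^{-\kappa}(2\ell)^{C(\kappa+1)}\Big(\frac{6\kappa+2}{q\sqrt\theta}\Big)^{2\ell-2e}.$$
The last factor is at most $\exp(C\ell(\kappa+1)/q)=n^{o(1)(\kappa+1)}$. The total is at most $n^{-1+o(1)}$, so whp $\mathsf B$ has spectral radius below one.

*Step 2 (Ihara–Bass).* For $t\in[0,1]$, define
$$\mathsf M(t)_{vv}=1+\sum_w\frac{t^2H_{vw}^2}{1-t^2H_{vw}^2},\qquad \mathsf M(t)_{vw}=-\frac{tH_{vw}}{1-t^2H_{vw}^2}\quad(v\ne w).$$
Suppose $\mathsf M(t)\xi=0$, and set $z_{uv}=(\xi_v-tH_{uv}\xi_u)/(1-t^2H_{uv}^2)$. Substitution gives $\sum_wtH_{vw}z_{vw}=\xi_v$ and $t\mathsf Bz=z$. By Step 1, $z=0$, and so $\xi=0$.

Since $\mathsf M(0)=I$, continuity gives $\mathsf M(1)\succ0$. The off-diagonal entries of $\mathsf M(1)+H$ have modulus $|H_{vw}|^3/(1-H_{vw}^2)$. By diagonal dominance,
$$H\preceq\mathsf M(1)+H\preceq I+\operatorname{diag}\Big(\sum_w\frac{H_{vw}^2}{1-|H_{vw}|}\Big).\qquad\square$$

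### B.3 Exceptional vertices

For an integer $J$, call $v$ *typical* if
$$\Big|\frac{\hat\omega_v}{\omega_v}-1\Big|\le\frac1J,\qquad\Big|\sum_w\frac{dA_{vw}}{\omega_v\omega_w}c_j^S(w)-(Sc_j^S)_v\Big|\le\frac1J\quad(0\le j\le J).\tag{5}$$
Let $\mathcal B$ be the set of the other vertices.

Call $v$ *light* if $\omega_v\le\log^6n$, and *heavy* otherwise. The *level* $l(v)$ of a light vertex is its distance to $\mathcal B$ in the graph induced on light vertices, capped at $J$. Heavy vertices have level $J$. Put $Z=\{v:l(v)<J\}$. When $d\le\log^2n$, let $M$ be the largest $\omega_v$ of a light vertex. By (M2), $cd\le M=e^{o(d)}$.

**Lemma 4.** *There is a sequence $J\to\infty$ for which the following hold whp. In the dense case, $\mathcal B=Z=\emptyset$. If $d\le\log^2n$:*

*(i) Heavy vertices are typical, light vertices have degree at most $2\log^6n$, and $|Z|\le n/M^3$.*

*(ii) Each heavy vertex $h$ has at most $\omega_h/d^2$ neighbors in $Z$.*

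*(iii) Each $Y\subset Z$ spans at most $(1+1/J)|Y|$ edges.*

*(iv) If $d\gg\sqrt{\log n}$, each light vertex has at most $d/J$ neighbors in $\mathcal B$.*

*Proof.* By a diagonal argument it suffices to treat fixed $J$. The statistics in (5) are sums of independent terms of size $O(1/\omega_v)$, with total variance $O(1/\omega_v)$ and bias $o(1)$. Bernstein's inequality gives $\mathbb P(v\in\mathcal B)\le Ce^{-c\omega_v}$. The bound persists with tolerance $1/(4J)$, and after conditioning on $J$ entries of $A$. This settles the dense case and, with Chernoff's bound, the first two claims of (i).

Let $Z^+\supset Z$ be defined with tolerance $1/(4J)$. Summing over light paths that start at an atypical vertex gives $\mathbb E|Z^+|\le Cn(2M)^Je^{-cd}$. So whp $|Z^+|\le ne^{-c'd}$, which completes (i).

For (ii), define $Z^h$ with tolerance $1/(2J)$ after deleting all edges at $h$. The deletion changes the statistics of light vertices by $O(1/d)$, so $Z\subset Z^h\subset Z^+$. The set $Z^h$ is independent of the edges at $h$. When $|Z^h|\le ne^{-c'd}$, the conditional mean number of neighbors of $h$ in $Z^h$ is at most $C\omega_hMe^{-c'd}=o(\omega_h/d^2)$. Chernoff's bound gives failure probability at most $2^{-\omega_h/d^2}\le2^{-\log^2n}$. Take a union bound over $h$.

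For (iii), light vertices are joined with probability at most $M^2/n$. For $k\le ne^{-c'd}$, the probability that some $k$ light vertices span more than $(1+1/J)k$ edges is at most
$$(Cn/k)^k(2kM^2/n)^{(1+1/J)k}\le\big(CM^4e^{-c'd/J}\big)^k .$$
The sum over $k\ge1$ tends to zero.

For (iv), fix a light $v$. The events $\{A_{vw}=1,\ w\in\mathcal B\}$, for $w$ on the opposite side, depend on disjoint sets of entries and are independent. Their probabilities sum to at most $CMe^{-cd}$. More than $d/J$ of them occur with probability at most $(CMe^{-cd})^{d/J}\le e^{-c''d^2}=o(1/n)$. □

We work on this event from now on, and record three consequences.

First, let $v$ be typical, and let $z$ be a bounded, possibly random vector. Suppose that all but $o(\hat\omega_v)$ neighbors $w$ of $v$ are typical and satisfy $z_w=c_j^S(w)+o(1)$. Then (5) and $Q_{vw}\le C/\hat\omega_v$ give
$$(Qz)_v=(Sc_j^S)_v+o(1).\tag{6}$$

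Second, induction in (1) gives $c_k^Q(v)=c_k^S(v)+o(1)$ whenever $l(v)>k$. Indeed, (6) applies at each step: the neighbors of a light vertex lie at most one level lower, and Lemma 4(ii) handles heavy vertices. In particular,
$$c_k^Q=c_k^S+o(1)\quad\text{outside }Z.\tag{7}$$

Third, suppose a profile $T$ has bounded row sums and satisfies $c_k^T=c_k^S+o(1)$ outside $Z$ for each $k$. Then
$$d_{\text{Lévy}}(\nu_T,\nu_S)=o(1),\qquad e(T)\ge b-o(1).\tag{8}$$
The first claim follows from moments, since $|Z|=o(n)$. The second follows from Lemma 1(ii) in the dense case and from Lemma 2(iv) otherwise.

### B.4 Proof of Theorem 2

*Step 1 (typical vertices).* Fix $\varepsilon>0$, and let $\lambda=b+\varepsilon$, $\gamma=\gamma(\lambda)$ and $y=-\gamma'/\gamma$. Both vectors are bounded above and below by positive constants. Differentiating $1/\gamma+S\gamma=\lambda$ gives
$$\gamma\,S(\gamma y)=y-\gamma\le(1-c)y.\tag{9}$$
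So Lemma 3 applies to $H_{vw}=\sqrt{\gamma_v\gamma_w}X_{vw}$, and yields
$$X\preceq\operatorname{diag}\Big(\frac1{\gamma_v}+(1+o(1))\sum_wX_{vw}^2\gamma_w\Big).$$
Now $(A_{vw}-P_{vw})^2\le A_{vw}+o(1)P_{vw}$, and the series (2) converges geometrically. By (5), the diagonal entry at a typical vertex is at most $1/\gamma_v+(S\gamma)_v+o(1)=\lambda+o(1)$. At such vertices $\hat\omega_v/\omega_v=1+o(1)$. Since $\varepsilon$ is arbitrary, $z^\top\mathcal Nz\le(b+o(1))\|z\|^2$ for all $z$ vanishing on $\mathcal B$.

*Step 2 (the exceptional set).* By Lemma 4(iii) and the supply–demand form of Hall's theorem, each edge inside $Z$ can split one unit of mass between its endpoints so that no vertex receives more than $1+1/J$. For any $g>0$,
$$2\mathcal L_{vw}|z_vz_w|\le z_v^2/g_v+Q_{vw}g_vz_w^2 .$$
Weight this inequality by the share of the edge given to $v$, and its mirror image by the share given to $w$. For $z$ supported on $Z$, summing over edges gives
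$$z^\top\mathcal Lz\le(1+1/J)\sum_v(1/g+Qg)_v\,z_v^2 .$$
By Lemma 1(i), $z^\top\mathcal Lz\le(1+1/J)\,e(Q)\|z\|^2$.

*Step 3 (localization).* Form $\mathcal N'$ from $\mathcal L-\mathcal P$ by two deletions. First, delete the entries of $\mathcal P$ with an index in $Z$. By (4), their squared Frobenius norm is $O_{\mathbb P}(|Z|M^2/(nd))=o(1)$. Second, delete the entries of $\mathcal L$ between $Z$ and heavy vertices. By Cauchy–Schwarz over edges and Lemma 4(ii), this block has squared norm at most
$$d\max_{h\text{ heavy}}\frac{\#\{\text{neighbors of }h\text{ in }Z\}}{\hat\omega_h}\le\frac Cd .$$
Thus $\|\mathcal N-\mathcal N'\|=o(1)$, and $\mathcal N'$ joins only equal or adjacent levels.

Let $\chi_1=\operatorname{diag}\cos(\pi l/2J)$, $\chi_2=\operatorname{diag}\sin(\pi l/2J)$ and $\Sigma=\operatorname{diag}(-1)^{l}$. Comparing entries gives
$$\mathcal N'=\chi_1\mathcal N'\chi_1+\chi_2\mathcal N'\chi_2+\Big(1-\cos\frac\pi{2J}\Big)\frac{\mathcal N'-\Sigma\mathcal N'\Sigma}2 .$$
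Here $\chi_1$ is supported on $Z$, $\chi_2$ vanishes on $\mathcal B$, and $\chi_1^2+\chi_2^2=I$. Steps 1 and 2 give
$$\cos(\pi/2J)\,\|\mathcal N'\|\le\max\{b,e(Q)\}+o(1).$$
By (7) and (8), $e(Q)\ge b-o(1)$. Hence $\|\mathcal N\|\le e(Q)+o(1)$.

*Step 4 (lower bound).* We have $\|\mathcal N\|\ge b-o(1)$, by Lemma 2(i) in the dense case and by Lemma 2(iii)–(iv) otherwise. Fix $k$. For $v\notin Z$, (7) then gives $c_k^Q(v)\le\|\mathcal N\|^{2k}+o(1)$.

For $v\in Z$, use the tree expansion of $c_k^Q(v)$. Labelings containing a heavy vertex contribute $o(1)$, because $\sum_{h\text{ heavy}}Q_{wh}\le2d/\log^6n$ for every $w$. Labelings in which a node repeats the label of its grandparent contribute $O(\max Q_{ww'})=o(1)$.

Each remaining labeled tree is determined by its contour walk, since a step moves toward the root exactly when it goes to the label of the current parent. The weight of the tree is the product of $\mathcal L$ along that walk. Therefore $c_k^Q(v)\le\|\mathcal L_{Y\times Y}\|^{2k}+o(1)$, where $Y$ is the ball of radius $k$ about $v$ in the light graph.

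The size of $Y$ is polylogarithmic in $n$, so (4) gives $\|\mathcal P_{Y\times Y}\|=o(1)$. Hence $c_k^Q(v)\le\|\mathcal N\|^{2k}+o(1)$ for every $v$. Lemma 1(ii) now gives $e(Q)\le\|\mathcal N\|+o(1)$, and also the claim about $\check b_k$. □

### B.5 The template edge and the noise edge

**Lemma 5.** *Let $T$ be a profile with bounded row sums, and let $G\supset V\setminus Z$. Suppose that $\max_v\sum_{w\notin G}T_{vw}=o(1)$, and that $Tc_j^S=Sc_j^S+o(1)$ on $G$ for each $j$. Then (8) holds, and*
$$e(T)=\Theta\big[\max_v(T\gamma)_v\big]+o(1).$$

*Proof.* Induction in (1) gives $c_k^T=c_k^S+o(1)$ on $G$, so (8) holds. Write $\Theta$ for the quantity on the right.

For the upper bound, take $\lambda=\Theta+\varepsilon$. Let $g=\gamma(\lambda)$ on $G$ and $g=1/\varepsilon$ elsewhere. Then $Tg=T\gamma+o(1)$. On $G$, (2) gives $1/g+Tg=1/\gamma+S\gamma+o(1)=\lambda+o(1)$. Outside $G$, $1/g+Tg\le\varepsilon+\lambda+o(1)$. Lemma 1(i) gives $e(T)\le\Theta+2\varepsilon+o(1)$.

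For the lower bound, take $\lambda=\max\{e(T),b\}+\varepsilon$. By (2), $\gamma^T(\lambda)=\gamma(\lambda)+o(1)$ on $G$. Thus $T\gamma\le T\gamma^T+o(1)\le\lambda+o(1)$. Monotonicity and (8) give $\Theta\le e(T)+\varepsilon+o(1)$. □

We apply the lemma twice. For the template, note that
$$0\le(Q\mathbf 1)_v-\hat\rho_v\le dD_v/|R|=o(1),$$
since $\max_vD_v=o(n)$. By (7), $\hat\rho=S\mathbf 1+o(1)$ outside $Z$. The matrix $S$ is itself the normalized product of its margins, and $\hat S_{vw}\le C/n$. So Lemma 5 applies to $\hat S$ with $G=V\setminus Z$. Let $\bar\gamma_v^{\rm op}$ be the $x$-weighted mean of $\gamma$ over the side opposite to $v$. Since $S\mathbf 1$ is proportional to $x$ on each side, in every regime
$$b_0=\Theta\big[\max_v\,(Q\mathbf 1)_v\,\bar\gamma_v^{\rm op}\big]+o(1).\tag{10}$$

If $d\gg\sqrt{\log n}$, Lemma 4 shows that every $v$ has $o(\hat\omega_v)$ neighbors in $\mathcal B$. By (6), Lemma 5 applies to $Q$ with $G=V\setminus\mathcal B$. With Theorem 2 this gives
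$$\sigma_1(N)=\Theta\big[\max_v(Q\gamma)_v\big]+o(1).\tag{11}$$

**Lemma 6.** *Let $U$ be either side, $\tau_U$ its regularizer, and $U'$ the opposite side. Let $z=\mathbf 1$, or $z=\gamma(\lambda_n)$ for a bounded deterministic sequence $\lambda_n\ge b+\varepsilon$.*

*(i) If $d\gg\sqrt{\log n}$, then $\max_{v\in U'}(Qz)_v\le\max_{w\in U}dz_w/\omega_w+o(1)$.*

*(ii) If also $d\ll\log n$, equality holds up to $o(1)$.*

*(iii) If $d\ll\sqrt{\log n}$, then $\max_{v\in U'}(Q\mathbf 1)_v=d/\tau_U+o(1)$.*

*Proof.* We have $(Qz)_v=\hat\omega_v^{-1}\sum_{w\sim v}dz_w/\hat\omega_w$. This gives the upper bound in (iii). It also gives (i), because all but $o(\hat\omega_v)$ neighbors are typical.

For the lower bounds, fix a large constant $\Lambda$ and put $j=\lceil\Lambda d\rceil$. At least half of each side has $\bar d_v\le Cd$. Call these vertices *ordinary*.

(ii) On $U$ we have $1/\omega_w=(1-x_w)/\tau_U$ and $\gamma_w=1/(\lambda_n-\Gamma x_w)$, for a bounded $\Gamma$ that does not depend on $w$. So $dz_w/\omega_w$ is a monotone, uniformly Lipschitz function of $x_w$. By (M3), it is within any fixed $\eta>0$ of its maximum on a deterministic set $U_0$ of size at least $cn$.

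An ordinary $v\in U'$ has exactly $j$ neighbors, all in $U_0$, with probability at least
$$\binom{|U_0|}{j}(cd/n)^je^{-Cd}\ge e^{-C'd}=n^{-o(1)} .$$
These events are independent, so whp one of them occurs. At that vertex, $D_v/\hat\omega_v\ge1-C/\Lambda$ and almost all neighbors are typical. Let $\Lambda\to\infty$ and $\eta\to0$.

(iii) Count the connected components that are stars on ordinary vertices, with center in $U'$ and $j$ leaves. The mean count is at least
$$cn\binom{\lfloor cn\rfloor}{j}(cd/n)^je^{-Cd(j+1)}\ge ne^{-C'd^2}\to\infty .$$
Distinct overlapping stars cannot both be components. For disjoint stars, the joint probability is $1+O(j^2d/n)$ times the product. By Chebyshev's inequality such a star exists whp. Its center has $(Q\mathbf 1)_v\ge(1-C/\Lambda)\,d/(1+\tau_U)$. □

**Theorem 1 with $b_0$ in place of $\hat b$.** In the dense case $Z=\emptyset$, so the moments of $Q$ and $\hat S$ agree with those of $S$ up to $o(1)$ at every vertex. Lemma 1(ii) and Appendix B.4 give (a).

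The functions inside $\Theta$ in (10) and (11) are decreasing. To bound them, apply Lemma 6 at the proposed limit plus or minus $\varepsilon$. The lower comparison is needed only when that limit exceeds $b+2\varepsilon$.

Lemma 6(i) gives $\sigma_1(N)\le s_n+o(1)$ and $b_0\le t_n+o(1)$, and both quantities are at least $b-o(1)$. Together with $s_n\le t_n$, proved below, this is the first claim of (b). If degrees are constant on each side, so is $\gamma$. Then (10) and (11) coincide, which is the second claim. Lemma 6(ii) gives (c). Lemma 6(iii) gives $b_0=t_n^0+o(1)$ in (d).

For the rest of this subsection we use the original units. The choice $g_v=\hat\omega_v/\sqrt{\tau_{\min}}$ gives
$$(1/g+Qg)_v=\frac{\tau_{\min}+D_v}{\hat\omega_v\sqrt{\tau_{\min}}},\qquad\text{so}\qquad e(Q)\le\tau_{\min}^{-1/2}.\tag{12}$$
In regime (d), $e(Q)^2\ge\max_v(Q\mathbf 1)_v\sim1/\tau_{\min}$. Hence $\sigma_1(N)\sim\tau_{\min}^{-1/2}$.

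The first two terms of (2) give $\bar\gamma_v\ge1/\lambda+c/(d\lambda^3)$. The upper bound in (2) gives $t_n^0=O(d^{-1/2})$. Consequently
$$(t_n^0)^2\,\tau_{\min}\ge1+c',\qquad t_n^2\min_v\omega_v\ge1+c'.\tag{13}$$
The first inequality is the gap in (d).

It remains to prove $s_n\le t_n$; the other inequalities in Section 3.3 are immediate. Let $\lambda>t_n$. On either side $U$,
$$\Gamma_U:=\frac1{\mathcal E}\sum_{w\in U}x_w\gamma_w\le\lambda\min_U\omega\cdot\frac1{\mathcal E}\sum_{w\in U}\frac{\bar d_w}{\omega_w}\le\lambda .$$
For $v\in U'$ we have $\omega_v/\gamma_v=\lambda\tau_v+\bar d_v(\lambda-\Gamma_U)$. So $\gamma_v/\omega_v$ is largest at a vertex of minimum nominal degree. At that vertex $\gamma_v\le\bar\gamma_v\le\lambda\omega_v$, because $\gamma_v$ increases with $x_v$. Thus $s_n\le\lambda$. □

### B.6 The regression: end of the proof of Theorem 1

We show that every iterate satisfies $\hat b/b_0=1+o(1)$. Suppose the previous estimate is within $1\%$ of $b_0$, as it is initially. Since $b_0\ge b-o(1)$,
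$$\hat r\le r_*:=\#\{j:\sigma_j(L)>1.005\,b\},$$
and all singular values in the fitting window are at most $1.04\,b_0=O(1)$. The estimates below are uniform over these $\hat r$, so they close the induction. Along a subsequence, either the head is proportional or $K/p\to0$.

*Proportional heads.* By Lemma 2(iii), $r_*=o(p)$. By that lemma and (8), the empirical law of the $\sigma_j(L)^2$ is at Lévy distance $o(1)$ from $\nu_{\hat S}$. Hence, outside $o(p)$ indices, $\sigma_{j+1}(L)^2$ lies, up to $o(1)$, between two template quantiles whose levels differ by $o(1)$ from that of $q_j$. The template quantile function is monotone and bounded, so over the window
$$\sum_j|\sigma_{j+1}(L)^2-q_j|=o(p).$$
The window covers the top $0.85K/p$ fraction of quantile levels, up to $o(1)$, and $\nu_{\hat S}$ has mean bounded below. Thus $\sum_jq_j^2\ge cp$, and (3) gives the claim.

*Sublinear heads.* This case arises only when $\sigma_1(N)=b+o(1)$ and $b_0=b+o(1)$. By Weyl's inequality, $\operatorname{rank}(P_{ui})\le r+1$ and Lemma 2(ii),
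$$\#\{j:\sigma_j(L)>b+\varepsilon\}\le\min\{r+1,\ O_{\mathbb P}(d/\varepsilon^2)\}=o(K).$$
So $r_*=o(K)$, and the window has $(0.85+o(1))K$ points. Since $K=o(p)$, Lemma 2(iii)–(iv) and (8) give $\sigma_K(L)\ge b-o(1)$ and $q_j=b^2+o(1)$ throughout the window. All but $o(K)$ singular values in the window are within $\varepsilon$ of $b$, and the rest are bounded. Again (3) gives the claim.

Finally, every case of the theorem has $b_0\ge(1-o(1))\sigma_1(N)$. Each exclusion threshold therefore exceeds $\sigma_1(N)$ whp, and Weyl's inequality bounds each count by $r+1$. □

### B.7 Verification of the examples

We use the original units.

*Finding 1.* The rows of $S$ sum to $\rho=1/((1+c_\tau)^2d)$. So $b_n=2\sqrt\rho$, and $\gamma$ is the smaller root of $1/\gamma+\rho\gamma=\lambda$. Then $\gamma/\omega\le d^{-1/2}\le b_n$ for $c_\tau\le1$, which gives $t_n=b_n$. Setting $\gamma=\lambda\tau$ gives
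$$\lambda^2\tau=\frac{(1+c_\tau)^2}{1+c_\tau+c_\tau^2}.$$
This $\gamma$ is the smaller root, since $\rho\gamma^2=c_\tau/(1+c_\tau+c_\tau^2)<1$. Hence this $\lambda$ is $t_n^0$. Substitute $c_\tau=1/4$.

*Finding 2.* By (9), the matrix $(\gamma_vS_{vw}\gamma_w)$ has spectral radius at most one, that is, $\sum_ux_u^2\gamma_u^2\le nd$. Cauchy–Schwarz gives $\bar\gamma\le\sqrt d/\bar x$. Average $1/\gamma+S\gamma=\lambda$ with weights $x$ and use Jensen's inequality:
$$\lambda\ge1/\bar\gamma+\bar\gamma\bar x^2/d\ge2\bar\gamma\bar x^2/d .$$
This proves the criterion.

For the power law, $\min_v\omega_v/d\to3/5+1/4=0.85$. Also $1-x_v=\zeta_v/(\zeta_v+12/5)+o(1)$, where $\zeta_v=(v/n)^{2/5}$ has limiting mean $5/7$. By concavity, $\liminf\bar x\ge84/109$, and $2(84/109)^2(0.85)>1$. Finally, $\max P_{ui}=O(dn^{-1/5})$.

*Finding 3.* The constant in (13) is uniform in $\eta\in(0,1)$, because the $x$-weighted mean row sum of $S$ is at least $\bar x^2/d$ and $\bar x\ge2/5$. Hence $t_n^2(\tau+\eta d)\ge1+c'$. By (12) and Theorem 2, $\sigma_1(N)^2\le(1+o(1))/\tau$. For $\eta<c'/4$, Theorem 1(c) shows that $\hat b/\sigma_1(N)$ exceeds a constant larger than one whp. □
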